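# The Conditioning Threshold for Divergence of Approximate λ-Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares form of λ-policy iteration, in which a linear architecture is fitted on complete trajectories of the current greedy policy. The problem is finite, every policy terminates, the discount factor is $\alpha\in(0,1]$, and $\lambda<1$. The stepsizes lie in $(0,1]$, are nonincreasing with limit $\gamma$, and have an infinite sum. Suppose that the matrices of the normal equations are uniformly positive definite, with condition number at most $\kappa$. We prove that the iterates are bounded if

$$\alpha(1-\lambda)\big(\sqrt\kappa+1/\sqrt\kappa-2\alpha\big)<(2-\gamma)(1-\alpha^2).$$

When the opposite strict inequality holds, we construct a deterministic problem on which the iterates diverge and no generated policy is optimal, although the architecture represents the cost of every policy exactly. For undiscounted problems such an example exists for every $\lambda<1$ and $\kappa>1$. With exact expectations, there are also undiscounted examples in which the visit frequencies of all policies agree, at every state, within a factor arbitrarily close to 1.

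## 1. INTRODUCTION

Consider a dynamic programming problem with states $1,\ldots,n$, a cost-free termination state 0, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, and costs $g(i,u,j)$ discounted by $\alpha\in(0,1]$. Every stationary policy $\mu$ is assumed to terminate with probability 1, and its cost-to-go is denoted by $J^\mu$. The case $\alpha=1$ is a stochastic shortest path problem. Costs are approximated by

$$\tilde J(i,r)=\phi(i)'r,\qquad \phi(i)=\big(1,\phi_1(i),\ldots,\phi_K(i)\big)',$$

with $\tilde J(0,r)=0$. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm.

The approximate λ-policy iteration method of Bertsekas and Ioffe [BeI96] depends on a parameter $\lambda$, which we take in $[0,1)$. Given $r_t$, it selects a greedy policy,

$$\mu_t(i)\in\arg\min_{u\in U(i)}\sum_{j=0}^n p_{ij}(u)\big(g(i,u,j)+\alpha\tilde J(j,r_t)\big),\tag{1.1}$$

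and simulates $M$ trajectories $(i_{m,0},\ldots,i_{m,N_m})$ of $\mu_t$, from a fixed initial distribution until termination. Using the temporal differences

$$d_t(i,j)=g\big(i,\mu_t(i),j\big)+\alpha\tilde J(j,r_t)-\tilde J(i,r_t),$$

it computes

$$\hat r_t=\arg\min_r\sum_{m=1}^M\sum_{k=0}^{N_m-1}\Big(\tilde J(i_{m,k},r)-\tilde J(i_{m,k},r_t)-\sum_{l=k}^{N_m-1}(\alpha\lambda)^{l-k}d_t(i_{m,l},i_{m,l+1})\Big)^2,\tag{1.2}$$

$$r_{t+1}=r_t+\gamma_t(\hat r_t-r_t).\tag{1.3}$$

Throughout, $0<\gamma_t\le1$ and $\sum_t\gamma_t=\infty$. The basic method has $\gamma_t\equiv1$, and the optimistic method has $\gamma_t\to0$. We write $M=\infty$ when the sum over trajectories is replaced by an expectation. The matrix of the normal equations, denoted by $B_t$, is the average of $\phi(i_{m,k})\phi(i_{m,k})'$ over the terms of Eq. (1.2). We assume that it is nonsingular.

For a fixed policy, weighting the states by their visit frequencies is the standard way to obtain stability. It underlies the convergence of TD(λ) ([Sut88], [TsV97]), and of the variants of Eq. (1.2) that retain all past data ([NeB03], [BBN04]). When the policy changes, methods with these weights may oscillate ([BeT96], Section 6.4), have no fixed point [DeV00], or settle on a poor policy [YoS20]. Still, Gordon [Gor01] showed that gradient-type methods converge to a bounded region if the policy changes only between trajectories.

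The familiar examples of unbounded iterates with a linear architecture use weights that are not the visit frequencies of the policy being evaluated ([Bai95], [TsV96], [WLL21]), or continuous states and controls [FaA11]. Scherrer's performance bounds for λ-policy iteration [Sch13] are expressed in terms of the errors of the fits, and do not say whether these errors stay bounded. To our knowledge, the boundedness of iteration (1.1)-(1.3) has not been settled. The following example, which omits the constant basis function, shows that it can fail.

**Example 1:** All costs are 0. The initial state has feature vector $(0,0)$ and two controls. Control 1 passes through two states with features $(0,1)$ and $(\sqrt\kappa,0)$, in that order, and terminates. Control 2 does the same with features $(1,0)$ and $(0,\sqrt\kappa)$. Control 1 is greedy when $r(1)\ge r(2)$, and it gives $\hat r=\big(0,\alpha(1-\lambda)\sqrt\kappa\,r(1)\big)$. The other case is symmetric, so

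$$\hat r(1)+\hat r(2)=\alpha(1-\lambda)\sqrt\kappa\,\max\{r(1),r(2)\}.$$

If $\alpha(1-\lambda)\sqrt\kappa>2$ and $r_0(1)+r_0(2)>0$, then $r_t(1)+r_t(2)\to\infty$ for every stepsize sequence.

In this example $\kappa$ is the condition number of $B_t$. Our purpose is to find how large a condition number the method tolerates. The answer is determined by the sign of

$$D(\gamma)=(2-\gamma)(1-\alpha^2)-\alpha(1-\lambda)\big(\sqrt\kappa+1/\sqrt\kappa-2\alpha\big).\tag{1.4}$$

Let the stepsizes be nonincreasing with limit $\gamma$, and let the $B_t$ be uniformly positive definite with condition number at most $\kappa$. Section 2 shows that the iterates are bounded if $D(\gamma)>0$. Section 3 constructs a divergent problem whenever $D(\gamma)<0$. It also shows that, for $M=\infty$ and diminishing stepsizes, a state-by-state bound on the change in visit frequencies improves the threshold by at most a constant factor. Section 4 compares the method with TD(λ) and with modified policy iteration.

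The results bear on the suggestion in [BeI96] that the least squares method may be more robust than TD(λ), partly because gradient methods are sensitive to ill-conditioning. With exact expectations and diminishing stepsizes, ill-conditioning cannot make TD(λ) unbounded. For $\alpha=1$, an arbitrarily small amount of it can make the least squares method unbounded.

## 2. A CONDITION FOR BOUNDEDNESS

We use the constants

$$\delta=\alpha\lambda,\qquad R=\frac{\alpha-\delta}{1-\delta^2},\qquad c=\delta R,\qquad \beta=c+R=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}\le1.$$

For $\alpha<1$, $\beta$ is the asymptotic convergence rate proved in [BeI96] for the method without approximation. Direct calculation gives

$$1-c=\frac{1-\alpha\delta}{1-\delta^2},\qquad (1-c)^2-R^2=\frac{1-\alpha^2}{1-\delta^2}.\tag{2.1}$$

For $\kappa\ge1$ and $\gamma\in[0,1]$, let $G(\gamma)$ be the larger eigenvalue of

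$$Z(\gamma)=\begin{pmatrix}b\sqrt\kappa&a\\ a&b/\sqrt\kappa\end{pmatrix},\qquad a=1-\gamma+\gamma c,\quad b=\gamma R.\tag{2.2}$$

Since $Z$ is affine in $\gamma$, the function $G$ is convex. Also $G(0)=1$, and $G(1)=\beta$ when $\kappa=1$. From Eq. (2.1),

$$\det\big(I-Z(\gamma)\big)=1-a^2+b^2-b\big(\sqrt\kappa+1/\sqrt\kappa\big)=\frac{\gamma D(\gamma)}{1-\delta^2}.$$

The smaller eigenvalue of $Z(\gamma)$ is at most $b/\sqrt\kappa\le1$, and it equals 1 only when $Z(\gamma)=I$. Therefore

$$1-G(\gamma)\ \text{ has the sign of }\ D(\gamma),\qquad 0<\gamma\le1.\tag{2.3}$$

For $\gamma=0$ we will use the identity

$$\frac{R(\kappa+1)}{2\sqrt\kappa}-(1-c)=-\frac{D(0)}{2(1-\delta^2)}.\tag{2.4}$$

The role of $G$ comes from the following inequality of Kantorovich type.

**Proposition 1:** Let $B$ be symmetric and positive definite with condition number at most $\kappa$, and let $a,b$ be as in Eq. (2.2). If $z'Bz\le r'Br$, then

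$$\|ar+bz\|\le G(\gamma)\|r\|.$$

**Proof:** The case $r=0$ is trivial. After scaling and an orthogonal change of coordinates, we may assume that $\|r\|=1$ and that $B$ is diagonal with entries $\tau_i\in[1/\sqrt\kappa,\sqrt\kappa]$. For any unit vector $e$,

$$e'z\le\sqrt{(e'B^{-1}e)(z'Bz)}\le\tfrac12\big(e'B^{-1}e+r'Br\big).$$

Hence

$$e'(ar+bz)\le\frac12\sum_i\begin{pmatrix}r_i&e_i\end{pmatrix}\begin{pmatrix}b\tau_i&a\\ a&b/\tau_i\end{pmatrix}\begin{pmatrix}r_i\\ e_i\end{pmatrix}.$$

The larger eigenvalue of the $i$th matrix is

$$\frac b2\Big(\tau_i+\frac1{\tau_i}\Big)+\sqrt{a^2+\frac{b^2}4\Big(\tau_i-\frac1{\tau_i}\Big)^2}.$$

This is greatest at the endpoints of $[1/\sqrt\kappa,\sqrt\kappa]$, where it equals $G(\gamma)$. Thus $e'(ar+bz)\le G(\gamma)$ for every unit vector $e$. **Q.E.D.**

The next result holds for every $M\le\infty$ and every outcome of the simulation that satisfies its hypothesis. It does not require the policies to be greedy.

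**Proposition 2:** Assume that every $B_t$ has condition number at most $\kappa$ and smallest eigenvalue at least $\sigma>0$. Let $C=\max|g|/\big((1-\delta)\sqrt\sigma\big)$.

(a) For all $t$, we have $\|r_{t+1}\|\le G(\gamma_t)\|r_t\|+\gamma_tC$.

(b) If $\limsup_t\gamma_t\le\gamma$ for some $\gamma\in[0,1]$ with $D(\gamma)>0$, then $\{r_t\}$ is bounded.

**Proof:** (a) Consider real functions $w$ of the positions $(m,k)$ appearing in Eq. (1.2), and let $|w|_t^2$ be the average of $w^2$. For $M=\infty$, weight each trajectory by its probability and divide by the expected length. Let $\Phi r$ be the function $\tilde J(i_{m,k},r)$, so that $|\Phi r|_t^2=r'B_tr$. Define the shift $S$ by $(Sw)(m,k)=w(m,k+1)$, with value 0 at the last position of each trajectory. Then $|Sw|_t\le|w|_t$.

Regard the one-stage costs as a function $g$ of position. The function being fitted in Eq. (1.2) is

$$\Phi r_t+(I-\delta S)^{-1}(g+\alpha S\Phi r_t-\Phi r_t)=(I-\delta S)^{-1}g+Q\Phi r_t,$$

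where

$$Q=(\alpha-\delta)S(I-\delta S)^{-1}=cI+RU,\qquad U=(S-\delta I)(I-\delta S)^{-1}.\tag{2.5}$$

The operator $U$ is nonexpansive. This special case of von Neumann's inequality follows from

$$|w-\delta Sw|_t^2-|Sw-\delta w|_t^2=(1-\delta^2)\big(|w|_t^2-|Sw|_t^2\big)\ge0.$$

Let $\Phi z$ and $\Phi f$ be the orthogonal projections of $U\Phi r_t$ and $(I-\delta S)^{-1}g$ on the range of $\Phi$. Then $z'B_tz\le r_t'B_tr_t$ and $\|f\|\le C$. Moreover, $\hat r_t=cr_t+Rz+f$, so

$$r_{t+1}=(1-\gamma_t+\gamma_tc)r_t+\gamma_tRz+\gamma_tf.$$

The claim follows from Prop. 1.

(b) Choose $\bar\gamma\in(0,1]$ with $D(\bar\gamma)>0$ and $\gamma_t\le\bar\gamma$ for all large $t$. By Eq. (2.3), $\nu=(1-G(\bar\gamma))/\bar\gamma$ is positive. For large $t$, convexity gives $G(\gamma_t)\le1-\nu\gamma_t$, and part (a) gives $\|r_{t+1}\|\le\max\{\|r_t\|,C/\nu\}$. **Q.E.D.**

An invertible linear change of the basis functions leaves the functions $\tilde J(\cdot,r_t)$ unchanged. The condition numbers in part (b) may therefore be computed in any basis that is the same for all $t$.

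## 3. DIVERGENCE BEYOND THE THRESHOLD

We say that the method *fails* on a problem if the following hold:

(1) Every $J^\mu$ equals $\tilde J(\cdot,r)$ for some $r$.

(2) Starting from $r_0=0$, and however ties are broken, $\|r_t\|\to\infty$ and no policy $\mu_t$ is optimal.

Switching among stable linear systems that rotate along different ellipses is a classical source of instability (see [Lib03]). We construct problems in which the fit (1.2) produces such rotations and the greedy step (1.1) does the switching.

The data of the construction are:

- an angle $\theta$ that is not a multiple of $\pi$;
- nonsingular $2\times2$ matrices $\Lambda_1,\ldots,\Lambda_N$, and vectors $v_1,\ldots,v_N$ in the plane;
- probability distributions $P_1,\ldots,P_N$ on $\{1,\ldots,N\}$;
- a number $\eta\in(0,1]$ and an integer $L$, which is chosen last.

Put $v_0=0$ and $P_0=P_1$. All trajectories start at a state $s$, the only state with a choice of control. Its controls are $u=0,1,\ldots,N$. Control $u$ leads to a *gate* state $[\bar u,j]$, where $0\le\bar u\le N$ and $1\le j\le N$, with probability

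$$\Big(\eta\,\mathbf 1\{\bar u=u\}+\frac{1-\eta}{N+1}\Big)P_u(j).\tag{3.1}$$

From this gate the system passes through states $(j,1),\ldots,(j,L)$ and terminates. Controls $1,\ldots,N$ at $s$ cost 1, and all other costs are 0. Thus control 0 is the only optimal one.

There are three basis functions besides the constant. The pair $(\phi_1,\phi_2)'$ equals

$$0\ \text{ at } s,\qquad -v_{\bar u}\ \text{ at }[\bar u,j],\qquad \sqrt2\,\Lambda_j\begin{pmatrix}\cos l\theta\\-\sin l\theta\end{pmatrix}\ \text{ at }(j,l).$$

The function $\phi_3$ equals $\sqrt L$ at $s$ and 0 elsewhere. Every $J^\mu$ is a multiple of $\phi_3$, so requirement (1) holds. We write $y$ for the weight of the constant, and $x$ for the pair of weights of $\phi_1,\phi_2$.

Define real numbers $p,h$ by

$$p+\mathrm ih=\frac{(\alpha-\delta)e^{\mathrm i\theta}}{1-\delta e^{\mathrm i\theta}}=c+R\,\frac{e^{\mathrm i\theta}-\delta}{1-\delta e^{\mathrm i\theta}}.\tag{3.2}$$

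The last fraction maps the unit circle bijectively onto itself and fixes $\pm1$. By choosing $\theta$, we can thus make $p+\mathrm ih$ any nonreal point of the circle with center $c$ and radius $R$. Let $\Omega$ be the counterclockwise rotation by $\pi/2$, and put

$$\Sigma_u=\sum_jP_u(j)\Lambda_j\Lambda_j',\qquad \Delta_u=\sum_jP_u(j)\det\Lambda_j,\qquad F_u=pI+h\Delta_u\Sigma_u^{-1}\Omega.\tag{3.3}$$

The following proposition reduces the analysis to the matrices $F_u$.

**Proposition 3:** Let $M=\infty$ in the problem just described.

(a) Under control $u$, the matrix of the normal equations tends to $\mathrm{diag}(1,\Sigma_u,1)$ as $L\to\infty$. There are numbers $\epsilon_L\to0$ such that the fitted weights satisfy

$$\max\big\{|\hat y-\beta y|,\ \|\hat x-F_ux\|\big\}\le\epsilon_L\big(|y|+\|x\|\big).$$

(b) Let $\gamma\in[0,1]$ and $\nu>0$. Let $V$ be a function on the plane with Lipschitz constant 1 and $V(0)=0$. Assume that whenever $V(x)>0$ and $u$ maximizes $v_u'x$ over $1,\ldots,N$, we have $v_u'x\ge V(x)/2$ and

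$$V\big(x+\tau(F_ux-x)\big)\ge V(x)+\nu\tau\|x\|,\qquad\forall\ \tau\in[\gamma,1].\tag{3.4}$$

Fix $\bar\nu\in(0,\nu)$. For all large $L$, the costs can be modified so that the method fails for every stepsize sequence with $\gamma_t\ge\gamma$. If $\gamma_t\equiv\gamma>0$, then also $\liminf_t\|r_t\|^{1/t}\ge1+\bar\nu\gamma$.

**Proof:** (a) The weight of $\phi_3$ affects only the term of Eq. (1.2) at $s$, and the minimization makes that term zero. So $(\hat y,\hat x)$ is the least squares fit of $Q\Phi r$ over the remaining positions, from which all future costs vanish.

Identify $\Lambda_j'x$ with a complex number $\zeta_j$. The value of $\Phi r$ at $(j,l)$ is $y+\sqrt2\,\mathrm{Re}(e^{\mathrm il\theta}\zeta_j)$. Summing the geometric series for $Q$ in Eq. (2.5), we find that the value of $Q\Phi r$ there is

$$\beta y+\sqrt2\,\mathrm{Re}\big(e^{\mathrm il\theta}(p+\mathrm ih)\zeta_j\big)+O\big(\delta^{L-l}\big)\big(|y|+\|x\|\big).$$

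The remainder terms and the gate contribute $O(1/L)$ to the coefficients of the averaged normal equations. The averages of $e^{\mathrm il\theta}$ and $e^{2\mathrm il\theta}$ over $l$ tend to 0. Hence these equations tend to

$$\hat y=\beta y,\qquad \Sigma_u\hat x=\sum_jP_u(j)\Lambda_j(pI+h\Omega)\Lambda_j'x.$$

Every $2\times2$ matrix satisfies $\Lambda\Omega\Lambda'=(\det\Lambda)\Omega$, so the second equation is $\hat x=F_ux$. Finally, the average of $\phi_3^2$ is $L/(L+2)$, the average of $\phi_3$ is $\sqrt L/(L+2)$, and $\phi_1\phi_3=\phi_2\phi_3=0$. This gives the limit of the full matrix.

(b) Let $W(r)=V(x)-|y|$, and suppose that $W(r_t)>2/(\alpha\eta)$. Up to a term independent of $u$, the quantity minimized in Eq. (1.1) at $s$ is

$$\mathbf 1\{u\ne0\}-\alpha\eta\,v_u'x_t.$$

Since $\max_uv_u'x_t\ge W(r_t)/2$, control 0 is not greedy, and every greedy control maximizes $v_u'x_t$.

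We have $|y_t|<V(x_t)\le\|x_t\|$. Part (a) and Eq. (3.4) therefore give

$$V(x_{t+1})\ge V(x_t)+(\nu-2\epsilon_L)\gamma_t\|x_t\|,\qquad |y_{t+1}|\le|y_t|+2\epsilon_L\gamma_t\|x_t\|.$$

When $4\epsilon_L\le\nu-\bar\nu$, it follows that

$$W(r_{t+1})\ge(1+\bar\nu\gamma_t)W(r_t).$$

Fix $\bar r$ with $W(\bar r)>2/(\alpha\eta)$. By induction, the method started at $\bar r$ never uses control 0, and

$$\|r_t\|\ge W(\bar r)\prod_{k<t}(1+\bar\nu\gamma_k)\to\infty.$$

To move the starting point to 0, replace the costs by the temporal differences

$$g(i,u,j)+\alpha\tilde J(j,\bar r)-\tilde J(i,\bar r).$$

This subtracts $\tilde J(\cdot,\bar r)$ from every $J^\mu$, so it preserves requirement (1) and the optimal policy. The greedy policies and temporal differences of the new problem at $r$ are those of the old problem at $r+\bar r$. All iterates are therefore translated by $-\bar r$. **Q.E.D.**

One way to satisfy the hypothesis of part (b) is to rotate a single matrix. Suppose that a matrix $F$, a unit vector $e$, and a number $\nu_0>0$, none depending on $N$, satisfy

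$$\|e+\tau(Fe-e)\|\ge1+\nu_0\tau,\qquad\forall\ \tau\in[\gamma,1].\tag{3.5}$$

Let $O_u$ be the rotation by $2\pi u/N$, where $N\ge3$, and suppose that

$$F_u=O_uFO_u',\qquad v_u=O_ue,\qquad u=1,\ldots,N.\tag{3.6}$$

If $u$ maximizes $v_u'x$, then $x=\|x\|Ov_u$ for a rotation $O$ through an angle of magnitude at most $\pi/N$. Thus $v_u'x\ge\|x\|/2$ and $\|F_uO-OF_u\|\le2\pi\|F\|/N$. Moving $O$ past $F_u$ and applying Eq. (3.5), we obtain Eq. (3.4) with

$$V(x)=\|x\|,\qquad\nu=\nu_0-2\pi\|F\|/N.\tag{3.7}$$

We can now prove that the condition of Prop. 2 is sharp.

**Proposition 4:** Let $\alpha\in(0,1]$, $\lambda\in[0,1)$, $\kappa\ge1$, and $\gamma\in[0,1]$ satisfy $D(\gamma)<0$. There is a deterministic problem with $K=3$ such that:

(a) Under every policy, the matrix of the normal equations has condition number at most $\kappa$.

(b) The method fails for every $M$ and every stepsize sequence with $\gamma_t\ge\gamma$.

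If $\gamma>0$ and $\bar G<G(\gamma)$, the problem can be chosen so that $\liminf_t\|r_t\|^{1/t}\ge\bar G$ when $\gamma_t\equiv\gamma$.

**Proof:** Since $D(\gamma)\ge0$ at $\kappa=1$, we have $\kappa>1$. Both $D$ and $G$ are continuous in $\kappa$. After decreasing $\kappa$ slightly, it is therefore enough to obtain condition numbers that tend to $\kappa$ as $L\to\infty$.

Let $e=(e_1,e_2)'$ be a nonnegative unit eigenvector of $Z(\gamma)$ for the eigenvalue $G(\gamma)$. For $\gamma=0$ we have $e_1=e_2$. For $\gamma>0$ we have $e_1\ge e_2$, since otherwise exchanging the coordinates would increase $e'Z(\gamma)e$. Put

$$\Lambda=\mathrm{diag}\big(\kappa^{1/4},\kappa^{-1/4}\big),\qquad z=\big(e_2/\sqrt\kappa,\ \sqrt\kappa\,e_1\big)'.$$

The vector $\Lambda z$ is $\Lambda e$ with its coordinates exchanged. It is thus obtained from $\Lambda e$ by a rotation through an angle $\psi\in(0,\pi/2]$. Choose $\theta$ so that $p+\mathrm ih=c+R(\cos\psi+\mathrm i\sin\psi)$, and let $F=\Lambda^{-1}(pI+h\Omega)\Lambda$. Then

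$$Fe=ce+Rz.$$

If $\gamma>0$, the eigenvector equation gives

$$e+\gamma(Fe-e)=ae+bz=G(\gamma)\,(e_2,e_1)'.$$

The left side of Eq. (3.5) is convex in $\tau$, and equals 1 at $\tau=0$ and $G(\gamma)$ at $\tau=\gamma$. So Eq. (3.5) holds with $\nu_0=(G(\gamma)-1)/\gamma$, which is positive by Eq. (2.3).

If $\gamma=0$, taking the inner product with $e$ shows that Eq. (3.5) holds with

$$\nu_0=e'(Fe-e)=\frac{R(\kappa+1)}{2\sqrt\kappa}-(1-c),$$

which is positive by Eq. (2.4).

Take $\eta=1$, $\Lambda_u=O_u\Lambda$, and $v_u=O_ue$, and let $P_u$ be concentrated at $u$. The problem is deterministic, so the iterates do not depend on $M$. Equation (3.3) yields Eq. (3.6). The eigenvalues of $\Sigma_u$ are $\sqrt\kappa$ and $1/\sqrt\kappa$, so the condition numbers tend to $\kappa$ by Prop. 3(a).

Now choose $N$ large and then $L$ large. By Eq. (3.7), Prop. 3(b) applies with $\bar\nu$ as close to $\nu_0$ as desired. This proves failure and the claim about the growth rate. **Q.E.D.**

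Propositions 2 and 4 place the boundary between guaranteed boundedness and possible divergence at

$$1-\lambda=\frac{(2-\gamma)(1-\alpha^2)}{\alpha\big(\sqrt\kappa+1/\sqrt\kappa-2\alpha\big)},\qquad\kappa>1.\tag{3.8}$$

Replacing the unit stepsize by a diminishing one exactly doubles this critical value. For $\alpha=1$ the critical value is 0 with either stepsize. We make no claim on the boundary itself.

### Extension to Policies with Similar Visit Frequencies

In Prop. 4, different policies visit different states, and one might hope that exploration removes the difficulty. Let $M=\infty$, let $\xi_\mu(i)$ be the expected number of visits to $i$ under $\mu$, and consider the assumption

$$\xi_\mu(i)\le\kappa\,\xi_{\bar\mu}(i),\qquad\text{for all } i=1,\ldots,n\text{ and all policies }\mu,\bar\mu.\tag{3.9}$$

Choose basis functions that are orthonormal for the weights $\min_\mu\xi_\mu(i)$. In this basis every $B_t$ has condition number at most $\kappa$, so Prop. 2 applies.

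For $\kappa>1$ define

$$\chi=\frac{\kappa-1}{2\sqrt\kappa}\cdot\frac{R}{\sqrt{(1-c)^2-R^2}}=\frac{\alpha(1-\lambda)(\kappa-1)}{2\sqrt{\kappa(1-\alpha^2)(1-\alpha^2\lambda^2)}},$$

with $\chi=\infty$ when $\alpha=1$. By Eq. (2.4), $D(0)>0$ is equivalent to $\chi<1$. Thus Eq. (3.9) guarantees boundedness with diminishing stepsizes if $\chi<1$. The constant 1 here cannot be raised beyond 5.

**Proposition 5:** Let $\kappa>1$ and $\chi>5$. There is a problem with $K=3$ that satisfies Eq. (3.9) and on which the method with $M=\infty$ fails for every stepsize sequence. For $\alpha=1$, this applies to every $\lambda<1$ and every $\kappa>1$.

**Proof:** Decrease $\kappa$ slightly, keeping $\kappa>1$ and $\chi>5$. We will choose distributions with $P_u(j)\le\kappa P_{\bar u}(j)$ for all $u,\bar u,j$. Once $N$ is fixed, Eq. (3.1) shows that a small enough $\eta$ gives Eq. (3.9) for the original $\kappa$. It remains to satisfy the hypothesis of Prop. 3(b) with $\gamma=0$.

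On the upper half of the circle (3.2), the supremum of $h/(1-p)$ is $R/\sqrt{(1-c)^2-R^2}$, as one sees by drawing the tangent from the point 1. Since $\chi>5$, we can choose $\theta$ so that

$$h\,\frac{\kappa-1}{10\sqrt\kappa}>1-p>0.\tag{3.10}$$

Let $e=(1,1)'/\sqrt2$. For a control with $\Sigma_u=\mathrm{diag}(b_1,b_2)$, Eq. (3.3) gives

$$e'(F_ue-e)=p-1+h\Gamma,\qquad\Gamma=\frac{\Delta_u}2\Big(\frac1{b_2}-\frac1{b_1}\Big).$$

In each case below we obtain $\Gamma\ge(\kappa-1)/(10\sqrt\kappa)$. The number $\nu_0=p-1+h\Gamma$ is then positive by Eq. (3.10).

*Case $\kappa\le4$.* Let $N\ge5$, $\rho=\tan(\pi/8)$, and $\epsilon=(\kappa-1)/(\kappa+1)$. Take

$$\Lambda_j=O_j\,\mathrm{diag}(1,\rho),\qquad v_u=O_ue,\qquad P_u(j)=\frac1N\Big(1+\epsilon\cos\frac{4\pi(j-u)}N\Big).$$

The ratios of these probabilities are at most $(1+\epsilon)/(1-\epsilon)=\kappa$. For $u=N$, the matrix $\Sigma_N$ is diagonal, with

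$$b_{1,2}=\frac{1+\rho^2}2\pm\frac{\epsilon(1-\rho^2)}4,\qquad\Delta_N=\rho.$$

Consequently,

$$\Gamma\ge\frac{\epsilon\rho(1-\rho^2)}{(1+\rho^2)^2}=\frac\epsilon4\ge\frac{\kappa-1}{10\sqrt\kappa},$$

where the last step uses $\sqrt\kappa+1/\sqrt\kappa\le5/2$. The matrix $F=F_N$ does not depend on $N$ and satisfies Eq. (3.5) with $\gamma=0$. Equation (3.6) holds by rotational symmetry. Thus Eq. (3.7) supplies the hypothesis for large $N$.

*Case $\kappa>4$.* Let $N=2$ and $\rho=1/\sqrt{\kappa+2}$. Take

$$\Lambda_1=\mathrm{diag}(1,\rho),\quad\Lambda_2=\mathrm{diag}(-\rho,1),\quad P_1=\frac{(\kappa,1)}{\kappa+1},\quad P_2=\frac{(1,\kappa)}{\kappa+1},$$

with $v_1=(1,0)'$ and $v_2=(0,1)'$. For $u=1$,

$$b_1=\frac{\kappa+1}{\kappa+2},\qquad b_2=\frac2{\kappa+2},\qquad\Delta_1=\rho\,\frac{\kappa-1}{\kappa+1}.$$

Since $\kappa(\kappa-1)/(\kappa+1)^2\ge12/25$,

$$\Gamma=\frac{(\kappa-1)^2\sqrt{\kappa+2}}{4(\kappa+1)^2}\ge\frac{\kappa-1}{10\sqrt\kappa}.$$

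Let $V(x)=e'x$ and $T(x)=(v_1-v_2)'x/\sqrt2$. Control 1 maximizes $v_u'x$ when $T(x)\ge0$. If also $V(x)>0$, then $v_1'x\ge V(x)/\sqrt2$, and

$$V(F_1x-x)=\nu_0V(x)+\frac{h\Delta_1}2\Big(\frac1{b_1}+\frac1{b_2}\Big)T(x)\ge\nu_0\big(V(x)+T(x)\big)\ge\nu_0\|x\|.$$

Here we used that the coefficient of $T(x)$ is at least $h\Gamma>\nu_0$. The matrix $F_2$ is obtained from $F_1$ by exchanging coordinates, so the same bounds hold for control 2 when $T(x)\le0$. Since $V$ is linear, Eq. (3.4) follows with $\nu=\nu_0$. **Q.E.D.**

For $\alpha<1$, we have not determined the exact threshold under Eq. (3.9).

## 4. COMPARISON WITH RELATED METHODS

We finally compare the method with three of its close relatives.

First, take $\lambda=1$ and a unit stepsize in any of the problems of Section 3. The first fit then returns $J^{\mu_0}$ exactly. Since the only decision is made at $s$, the next policy is optimal. The failure for $\lambda<1$ is therefore not due to an inadequate architecture.

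Second, replace the minimization (1.2) by a gradient step,

$$r_{t+1}=r_t+\gamma_tB_t(\hat r_t-r_t).$$

For $M=\infty$ this is the expected TD(λ) iteration, normalized by the mean trajectory length. It is bounded whenever $\gamma_t\to0$, whatever the condition numbers. The argument is essentially that of [Gor01]. Under policy $\mu$, let $A_\mu r$ be the linear part of the direction. In the notation of Prop. 2,

$$r'A_\mu r=\langle w,Qw\rangle_t-|w|_t^2,\qquad w=\Phi r.$$

Since $Q$ has norm at most $\beta\le1$, this is negative unless $Qw=w$. That equation forces $w=0$, by backward induction along each trajectory. There are finitely many policies, so $\|I+\gamma_tA_{\mu_t}\|\le1-\nu\gamma_t$ for some $\nu>0$ and all large $t$. Boundedness follows as in Prop. 2(b). With diminishing stepsizes, then, the divergence comes from scaling the TD(λ) direction by the policy-dependent matrix $B_t^{-1}$.

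Third, λ-policy iteration can be viewed as modified policy iteration with a geometrically distributed number of value iterations, of mean $1/(1-\lambda)$ [BeI96]. Suppose that a fixed number $m$ is used instead, so that the $m$-step return is fitted. Then $Q=\alpha^mS^m$, and the proof of Prop. 2(a) applies with $c=0$, $R=\alpha^m$, and a different constant $C$. For $\alpha<1$ and a unit stepsize, the iterates are bounded if $\alpha^m\sqrt\kappa<1$, that is, if

$$m>\frac{\ln\kappa}{2\ln(1/\alpha)}.$$

A logarithmic condition of this kind, with a different constant in place of $\sqrt\kappa$, appears in [WLL21]. By Prop. 4, the same guarantee for the geometric distribution requires

$$\frac1{1-\lambda}\ge\frac{\alpha\big(\sqrt\kappa+1/\sqrt\kappa-2\alpha\big)}{1-\alpha^2}.$$

The mean number of steps must thus grow like $\sqrt\kappa$, whereas a fixed number need only grow like $\ln\kappa$. For $\alpha=0.9$ and $\kappa=10^4$, a fixed 44 steps suffice, while a geometric number with mean 465 does not.

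These are worst-case statements. We do not claim that they explain the decline in tetris scores reported in [BeI96], for which see [Sch13].
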